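# Near-Maximum-Likelihood Decoding of Every Binary Linear Code at Prange's Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case exponent of the number of re-encodings needed for near-maximum-likelihood soft-decision decoding. Let $\varphi^\star\approx0.1207$ be the exponent of Prange's hard-decision algorithm for random codes, maximized over the rate. We prove that, for every $\varepsilon>0$ and all sufficiently large $n$, ordered statistics decoding with $2^{(\varphi^\star+\varepsilon)n}$ randomized bases has error probability at most $1+2^{-\kappa n}$ times that of maximum-likelihood decoding, where $\kappa>0$ depends only on $\varepsilon$. The guarantee holds simultaneously for every binary linear code of length $n$ and every binary-input memoryless symmetric channel. It needs no assumption on the weight spectrum, and the decoder uses polynomial memory. The best earlier worst-case exponents known to us are $1/3$ for all linear codes and $0.1716$ for most linear codes. We also show that $\varphi^\star$ cannot be lowered by decoders that re-encode along a preset list, even with arbitrary stopping rules and threshold discarding rules.

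## I. Introduction

Maximum-likelihood (ML) decoding of linear block codes is NP-hard [1]. For a binary code of length $n$ and dimension $k$, the standard exact methods take about $2^{\min(k,n-k)}$ operations [2], [3]. General-purpose decoders therefore aim at *near-ML* decoding, in which the error probability exceeds the ML error probability by a factor close to one.

Ordered statistics decoding (OSD) [4] is a widely used decoder of this kind. It selects the most reliable basis, adds test error patterns (TEPs) to the hard decisions on that basis, and re-encodes. Its cost is measured by the number of re-encodings. Yue, Shirvanimoghaddam, Vucetic and Li [5] studied the distances from the resulting candidates to the received word and derived stopping and discarding rules from them. Their analysis neglects linear dependencies among the most reliable positions and treats the weights of different candidates as independent. Their efficient rules also assume a binomial-like weight spectrum. The number of guesses made by OSD was later bounded in [6]. These works raise a basic question: how many re-encodings are needed to retain ML performance when nothing is assumed about the code?

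Rigorous near-ML bounds begin with Evseev [7], who charged the error patterns omitted by a decoder to the errors of the ML decoder. Dumer developed this idea for soft decisions. With $R=k/n$, he obtained complexity $2^{nR(1-R)}$ for cyclic codes and most linear codes [8], $2^{n(1-R)/2}$ for all linear codes [9], and $2^{nR(1-R)/(1+R)}$ for most linear codes [10].

Smaller exponents are known for hard-decision decoding of random codes. There, Prange's algorithm [11] has worst-case exponent $\varphi^\star\approx0.1207$ [12], and algorithms that match long lists are faster still [13], [14]. Soft information has been combined with multiple randomized bases in [15] and with list matching in [16]. A rate-distortion design of multiple decoding trials appears in [17].

Two obstacles separate the random-code analysis from a theorem about all codes. First, a random set of $k$ positions may be far from an information set. Second, the ML error probability may be exponentially small. A multiplicative guarantee must then account for exponentially rare error patterns, and these may be exactly the patterns on which randomized bases perform badly.

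In this paper, we overcome both obstacles without increasing the worst-case exponent. The main contributions are as follows.

- We prove a dichotomy for every linear code and every set of correctable error patterns of a given type. Either a randomized basis finds some member of the set with probability at least about $2^{-\varphi^\star n}$, or the uncorrectable patterns of that type outnumber the set by an exponential factor (Proposition 1).
- We deduce that one list of $2^{(\varphi^\star+\varepsilon)n}$ trials, chosen independently of the code and the channel, is within a factor $1+2^{-\kappa n}$ of ML. This holds for all sufficiently long binary linear codes on all binary-input memoryless symmetric channels (Theorem 1).
- We show that the exponent is optimal for re-encoding along a preset list with stopping rules and threshold discarding rules, a class that includes the decoders of [5] (Theorem 2). In this model, a capacity-achieving code on a binary symmetric channel is thus a hardest instance.

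Section II describes the channel and the decoder. Section III counts uncorrectable patterns, and Section IV bounds the success probability of a trial. Section V proves the two theorems. Section VI gives comparisons, and Section VII concludes the paper.

*Notation:* Logarithms and entropies are in base 2. We write $h$ for the binary entropy, $D(x\|p)$ for the binary divergence and $|\mathbf e|$ for the Hamming weight. For $0\le p\le t\le1$, let

$$
\Phi(p,t)=h(p)-t\,h(p/t),\qquad \varphi(p)=\Phi(p,h(p)),\qquad \varphi^\star=\max_{0\le p\le1/2}\varphi(p), \tag{1}
$$

with $\Phi(0,0)=0$. Note that $h(p)\ge2p$ on $[0,1/2]$. The proofs use only one numerical fact about $\varphi^\star$, namely $\varphi^\star\ge\varphi(0.126)>0.1206$.

## II. Preliminaries

### A. Channel Model

A uniformly chosen codeword of a binary linear code $\mathcal C$ is sent over a binary-input memoryless symmetric (BMS) channel. Let $\mathbf y$ be the vector of hard decisions, with ties broken by fair coins, and let $\mathbf e$ be its error pattern. The reliability $\alpha_i\in[0,\infty]$ is the magnitude of the $i$-th log-likelihood ratio. As in OSD, we permute the positions and the code so that $\alpha_1\ge\dots\ge\alpha_n$.

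Given $\boldsymbol\alpha$, the pattern $\mathbf e$ is independent of the codeword and has distribution

$$
\mu(\mathbf e)\propto2^{-d^{(\mathrm W)}(\mathbf e)},\qquad d^{(\mathrm W)}(\mathbf e)=\sum_{i:\,e_i=1}\alpha_i . \tag{2}
$$

Here $d^{(\mathrm W)}$ is the weighted Hamming distance (WHD). Order the patterns by WHD, breaking ties lexicographically, and call the first pattern of each coset its *leader*. The conditional ML error probability $\mathrm P_{\mathrm{ML}}(\boldsymbol\alpha)$ is the $\mu$-measure of the non-leaders.

We write $\sigma(\mathbf z)$ for the syndrome of $\mathbf z$. For a set $T$ of positions, $k(T)$ is the dimension of the subcode supported in $T$. Adding one position to $T$ increases $k(T)$ by at most one.

### B. The Decoder

A *trial* is a pair $(T,\mathbf v)$, where the *mask* $T$ is a set of positions and $\mathbf v\in\mathbb F_2^n$. The decoder scans the positions outside $T$ and then those inside $T$. It keeps each position whose generator column is independent of the columns already kept. This gives a basis with exactly $k(T)$ positions in $T$. The decoder then re-encodes the restriction of $\mathbf y\oplus\mathbf v$ to the basis.

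The trial *hits* $\mathbf e$ if $\mathbf v$ and $\mathbf e$ agree on the basis. In that case it produces the transmitted codeword. After a list of trials, the decoder outputs the candidate whose difference from $\mathbf y$ comes first in the WHD order. It is therefore correct whenever $\mathbf e$ is a leader and is hit.

To draw a *random trial*, divide the ordered positions into $J$ consecutive segments of length $m=n/J$. Do the following independently in each segment:

1. Choose a size uniformly from $\{0,\dots,m\}$, and put a uniformly chosen subset of that size into $T$.
2. Choose one fair *polarity bit*, and give $\mathbf v$ this value outside $T$.
3. Choose the entries of $\mathbf v$ inside $T$ independently and uniformly.

If $J$ does not divide $n$, prepend fewer than $J$ positions of infinite reliability in which all codewords vanish. We assume from now on that $n=Jm$.

## III. Coset Collisions of Error Patterns

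In Sections III and IV, $\mathcal C$ is any linear code on at most $J$ segments of length $m$. Reliabilities play no role, so the segments may be reordered. Asymptotic notation refers to $m\to\infty$ with $J$ and the constants $\varepsilon,\zeta$ fixed. It is uniform in all other data.

### A. Deficiency and Kernels

Fix densities $p_j\le1/2$. Let $\mathcal W$ be the set of patterns with exactly $mp_j$ ones in segment $j$, for each $j$. Let $N$ be the number of patterns in $\mathcal W$ that share their syndrome with another pattern in $\mathcal W$.

Let $\mathbf e$ be uniform on a nonempty set $\mathcal A\subseteq\mathcal W$. For a set $S$ of segments, define the *deficiency*

$$
\Delta(S)=\sum_{j\in S}m\,h(p_j)-H(\mathbf e_S).
$$

Write $\Delta=\sum_j m\,h(p_j)-\log|\mathcal A|$ for the total deficiency. For a given order of the segments, let $\Delta_j$ be the increment of the deficiency at segment $j$, and put $x_i=\Pr(e_i=1\mid e_1,\dots,e_{i-1})$. Summing over the positions of segment $j$, the chain rule gives

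$$
\sum_i\mathbb E\,x_i=mp_j,\qquad \Delta_j=m\,h(p_j)-\sum_i\mathbb E\,h(x_i)=\sum_i\mathbb E\,D(x_i\|p_j). \tag{3}
$$

In particular, $\Delta(S)$ is nondecreasing in $S$.

A *kernel* is a pair $(q_0,q_1)\in[0,1/2]^2$. It is *flat* if $q_0=q_1$. At density $p$, its excess $\xi$, overlap $\omega$, price $c$ and contraction $\eta$ are

$$
\begin{aligned}
\xi&=pq_1+(1-p)q_0-p, & \omega&=pq_1^2+(1-p)q_0^2,\\
c&=(p+\xi)\,h\Big(\frac{\xi}{p+\xi}\Big)-\omega\,h\Big(\frac{\xi}{\omega}\Big), & \eta&=\Big(\sqrt{q_1(1-q_0)}-\sqrt{q_0(1-q_1)}\Big)^2 .
\end{aligned} \tag{4}
$$

We use only *$\zeta$-regular* kernels, which satisfy either $\xi=0$ or $0<\xi\le\omega-\zeta$. When $\xi=0$, we set $c=0$.

Assign a kernel to each segment. Given $\mathbf e$, let $\mathbf z$ have independent entries with $\Pr(z_i=1)=q_{e_i}$, using the kernel of the segment that contains $i$. Define

$$
g(\mathbf e)=H(\mathbf z\mid\sigma(\mathbf z)),
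$$

where the entropy is computed for this fixed $\mathbf e$. Thus $g(\mathbf e)$ measures how ambiguous a noisy copy of $\mathbf e$ is to the decoder.

### B. Consequences of Small and Large Ambiguity

The first lemma is the known comparison of erasure and symmetric channels of equal capacity (see [18], [19]).

**Lemma 1.** *Fix $\mathbf e$, and let $T_0$ contain each position $i$ independently with probability $h(q_{e_i})$. Then $\mathbb E\,k(T_0)\le g(\mathbf e)$.*

*Proof:* The two sides are the conditional entropies of a uniform codeword, observed through erasure channels and through binary symmetric channels, respectively. Exchange the channels one position at a time.

Given all other outputs, suppose that the code bit in the current position equals one with probability $\pi$. An erasure channel with parameter $h(q)$ supplies $(1-h(q))h(\pi)$ bits of information. A symmetric channel with parameter $q$ supplies $h(\pi(1-q)+(1-\pi)q)-h(q)$ bits. The latter quantity is a convex function of $h(\pi)$ by Mrs. Gerber's lemma [18], and it agrees with the former at $h(\pi)=0$ and $h(\pi)=1$. It is therefore no larger. ∎

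The next lemma shows that large ambiguity creates many collisions in $\mathcal W$, even when $\mathbf z$ is heavier than the patterns of $\mathcal W$. Its proof uses Johnson's overlap argument [20] and a strong data-processing inequality in the style of [21].

**Lemma 2.** *Suppose that the kernels are $\zeta$-regular and that $g(\mathbf e)\ge\varepsilon n$ for every $\mathbf e\in\mathcal A$. Then, for any order of the segments,*

$$
\log N\ge\log|\mathcal A|+\Delta-\sum_j(mc_j+\eta_j\Delta_j)-o(n). \tag{5}
$$

*Proof:* Put $\ell_j=\lfloor m\xi_j\rfloor$, and consider the vectors with $mp_j+\ell_j$ ones in each segment $j$. Call two distinct such vectors *partners* if they have the same syndrome and at least $m\omega_j-2\sqrt n$ common ones in every segment $j$. Let $\mathcal Z$ be the set of vectors that have a partner.

*Step 1: $\mathbf z$ is close to $\mathcal Z$.* Fix $\mathbf e\in\mathcal A$, and split each segment into the support of $\mathbf e$ and its complement. Prescribe an integer weight for each part, within one of the expected weight of $\mathbf z$ there, so that segment $j$ has total weight $mp_j+\ell_j$. Let $\Omega$ be the set of vectors with these weights.

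Adding or deleting uniformly chosen ones in each part turns $\mathbf z$ into a uniform vector $\mathbf z'\in\Omega$, with $\mathbb E|\mathbf z\oplus\mathbf z'|=O(\sqrt n)$. Hence

$$
H(\mathbf z'\mid\sigma(\mathbf z'))\ge g(\mathbf e)-H(\mathbf z\oplus\mathbf z')\ge\varepsilon n-o(n).
$$

Center the vectors of $\Omega$ by subtracting their mean. In segment $j$, the number of common ones of two vectors equals their centered inner product plus $m\omega_j+O(1)$. Each centered vector has squared norm at most $n$. Since a sum of vectors has nonnegative squared norm, at most $1+\sqrt n$ of them can have pairwise inner products below $-\sqrt n$ in that segment.

Now consider the vectors of $\Omega\setminus\mathcal Z$ in one coset. Color each pair by a segment in which its centered inner product is below $-\sqrt n$. Such a segment exists for large $n$, because the two vectors are not partners. By Ramsey's theorem, every $J$-coloring of the pairs of $(J+1)^{Js}$ points contains a monochromatic set of size $s$. The coset therefore contains at most $2^{O(\sqrt n)}$ vectors of $\Omega\setminus\mathcal Z$. It follows that

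$$
H(\mathbf z'\mid\sigma(\mathbf z'))\le O(\sqrt n)+n\Pr(\mathbf z'\in\mathcal Z),
$$

so $\Pr(\mathbf z'\in\mathcal Z)\ge\varepsilon/2$.

By Markov's inequality, the Hamming distance from $\mathbf z$ to $\mathcal Z$ is $O(\sqrt n)$ with probability at least $\varepsilon/4$. This distance is a 1-Lipschitz function of independent bits, so its variance is at most $n$. By Chebyshev's inequality, its mean is $O(\sqrt n)$. The same bound on the mean holds after averaging over $\mathbf e\in\mathcal A$. Consequently the unconditional entropy of $\mathbf z$ satisfies

$$
H(\mathbf z)\le\log|\mathcal Z|+o(n). \tag{6}
$$

*Step 2: $\mathbf z$ has large entropy.* For one kernel, put $q(x)=xq_1+(1-x)q_0$. The Cauchy–Schwarz inequality gives

$$
q(x)(1-q(x))\ge x(1-x)\Big(\sqrt{q_1(1-q_0)}+\sqrt{q_0(1-q_1)}\Big)^2 .
$$

Differentiating twice now shows that $h(q(x))-\eta h(x)$ is convex. By Jensen's inequality and (3),

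$$
H(\mathbf z)\ge\sum_iH(z_i\mid\mathbf e_{<i},\mathbf z_{<i})=\sum_i\mathbb E\,h(q(x_i))\ge\sum_j\big(m\,h(p_j+\xi_j)-\eta_j\Delta_j\big). \tag{7}
$$

*Step 3: deleting common ones.* Take a vector of $\mathcal Z$ and a partner. In each segment $j$, delete the same $\ell_j$ common ones from both. Regularity ensures that there are enough common ones. The result is a pair of distinct patterns in $\mathcal W$ with the same syndrome.

In this way, each vector of $\mathcal Z$ yields at least $2^{\sum_jm\omega_jh(\xi_j/\omega_j)-o(n)}$ patterns counted by $N$. Each pattern arises from at most $\prod_j\binom{m-mp_j}{\ell_j}$ vectors. Combining this count with (6), (7) and the identity

$$
h(p+\xi)-(1-p)\,h\Big(\frac{\xi}{1-p}\Big)=h(p)-(p+\xi)\,h\Big(\frac{\xi}{p+\xi}\Big)
$$

gives (5). ∎

## IV. Success Probability of a Trial

### A. Coupling the Mask with the Error Pattern

For $\mathbf t=(t_j)$, let $\pi_{\mathbf t}$ be the law of a mask that contains each position of segment $j$ independently with probability $t_j$. Define

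$$
\mathrm P^{\mathrm{suc}}_{\mathbf t}(\mathbf e)=\sum_{T\supseteq\operatorname{supp}\mathbf e}\pi_{\mathbf t}(T)\,2^{-k(T)} .
$$

This is a lower bound on the probability of hitting $\mathbf e$ when $T\sim\pi_{\mathbf t}$ and all polarity bits are zero.

We use two cost functions. The *cost* of a kernel at density $p$ is

$$
f=\Phi\big(p,\;p+(1-p)h(q_0)\big)+p\,(1-h(q_1)). \tag{8}
$$

For $0<\tau\le1$, let $s(x)=(\tau-x)/(1-x)$ when $x\le\tau/2$, and $s(x)=\tau/(2-\tau)$ otherwise. Define

$$
\Gamma_\tau(x)=x\log\frac1\tau+(1-x)\,D(s(x)\|\tau)+\big[x+(1-x)s(x)-\tau\big]. \tag{9}
$$

The bracket is nonnegative. On $[0,\tau/2]$, it vanishes and $\Gamma_\tau(x)=\Phi(x,\tau)$. On $[\tau/2,1]$, the function $\Gamma_\tau$ is affine with slope $\log((2-\tau)/\tau)$, which equals its left derivative at $\tau/2$.

**Lemma 3.** *Suppose that the segments of a set $S$ come first. Suppose also that each segment $j\notin S$ has a flat kernel with common value $q_j>0$, and put $\tau_j=h(q_j)$. Then there is a vector $\mathbf t$ such that*

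$$
\mathbb E\log\frac1{\mathrm P^{\mathrm{suc}}_{\mathbf t}(\mathbf e)}\le\sum_{j\in S}mf_j+\sum_{j\notin S}\ \sum_{i\text{ in segment }j}\mathbb E\,\Gamma_{\tau_j}(x_i)+\mathbb E\,g(\mathbf e). \tag{10}
$$

*Proof:* We construct sets $T_0\subseteq T$ with $\operatorname{supp}\mathbf e\subseteq T$. Given $\mathbf e$, the choices at different positions are independent.

In a segment $j\in S$, put $i$ into $T_0$ with probability $h(q_{e_i})$. Put $i$ into $T$ if $i\in T_0$ or $e_i=1$. Set $t_j=p_j+(1-p_j)h(q_0)$.

In a segment $j\notin S$, set $t_j=\tau_j$. Put $i$ into $T$ surely if $e_i=1$, and with probability $s(x_i)$ if $e_i=0$. If $i\in T$, put it into $T_0$ with probability $\tau_j/(x_i+(1-x_i)s(x_i))$.

In the second case, $i\in T_0$ has probability exactly $\tau_j$, conditionally on $\mathbf e_{<i}$ and on all earlier choices. Since $S$ comes first, the marginal law of $T_0$ is the law in Lemma 1 averaged over $\mathbf e$. Therefore

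$$
\mathbb E\,k(T)\le\mathbb E\,g(\mathbf e)+\mathbb E|T\setminus T_0| .
$$

Let $Q_{\mathbf e}$ be the conditional law of $T$ given $\mathbf e$. Jensen's inequality gives

$$
\log\frac1{\mathrm P^{\mathrm{suc}}_{\mathbf t}(\mathbf e)}\le D(Q_{\mathbf e}\|\pi_{\mathbf t})+\mathbb E[k(T)\mid\mathbf e].
$$

Average over $\mathbf e$. A segment in $S$ contributes $m$ times the first term of (8) to the divergence, and $m$ times the second term to $\mathbb E|T\setminus T_0|$. In expectation, any other position contributes the first two terms of (9) to the divergence and the bracket to $\mathbb E|T\setminus T_0|$. ∎

### B. Choice of the Kernels

By (3), any inequality of the form

$$
\Gamma_\tau(x)\le\Phi(p,\tau)+\Gamma_\tau'(p)(x-p)+\lambda\,D(x\|p)\qquad(0\le x\le1) \tag{11}
$$

bounds the contribution of a flat segment to (10) by $m\Phi(p_j,\tau_j)+\lambda\Delta_j$. As in reverse hypercontractivity [22], the loss is linear in the deficiency.

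**Lemma 4.** *Let $0<p\le\tau/2$. Inequality (11) holds with $\lambda=1$. It also holds with $\lambda=K(1-\tau)$ whenever $p/\tau\le y_0<1/2$, $y_0/(1-y_0)\le K$, and*

$$
\Lambda(y_0,K):=(2-2y_0)^{1/K}\Big[y_0+(1-y_0)\exp\Big(-\frac{1-2y_0}{K(1-y_0)}\Big)\Big]\le1 . \tag{12}
$$

*Proof:* See Appendix A. ∎

Deficiency thus causes a loss in Lemma 3. By Lemma 2, however, it also pays for heavier kernels, which permit larger masks. The next lemma supplies kernels for which the resulting cost never exceeds $\varphi^\star$. The number $b$ is the deficiency per position at which we switch from flat to general kernels.

**Lemma 5.** *There is a constant $\zeta\in(0,1/2)$ such that every $p\in[0,1/2]$ admits a number $b\in[0,1]$ with the following properties.*

1. *Some $\zeta$-regular kernel satisfies $f\le\varphi^\star$, $\eta\le1/3$ and $c\le(1-\zeta-\eta)b$.*
2. *If $b>0$, then $p>0$, and there are $\lambda\in[0,1]$ and a $\zeta$-regular flat kernel $(q,q)$ such that*
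$$
c\le(1-\zeta)b,\qquad\Phi(p,h(q))+\lambda b\le\varphi^\star .
$$
*Moreover, (11) holds with this $\lambda$ for both $\tau=h(p)$ and $\tau=h(q)$.*

*Proof:* See Appendix B. ∎

### C. The Dichotomy

**Proposition 1.** *For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for every $J$ and all sufficiently large $m$. Suppose that the members of a nonempty set $\mathcal A\subseteq\mathcal W$ have distinct syndromes, and that $N\le2^{\gamma n}|\mathcal A|$. Then some $\mathbf e\in\mathcal A$ and some $\mathbf t$ satisfy*

$$
\mathrm P^{\mathrm{suc}}_{\mathbf t}(\mathbf e)\ge2^{-(\varphi^\star+2\varepsilon)n-m}. \tag{13}
$$

*Proof:* Choose $\delta\in(0,1/4)$ with $\delta\le\varepsilon$ and $h(\sqrt\delta)\le\varepsilon$. Put $\gamma=\zeta\delta/3$, which does not depend on $J$.

Each segment will receive either $(p_j,p_j)$ or one of the kernels of Lemma 5, so there are at most $3^J$ assignments. Partition $\mathcal A$ according to which assignments give $g(\mathbf e)\ge\varepsilon n$, and replace $\mathcal A$ by the largest part. For each assignment, this inequality now holds for all members of $\mathcal A$ or for none. Only a constant factor is lost, so for large $m$,

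$$
N\le2^{2\gamma n}|\mathcal A|. \tag{14}
$$

All deficiencies below refer to the new set. It suffices to bound the right side of (10) by $(\varphi^\star+2\varepsilon)n+m$.

*Case 1: $\Delta\le\delta n$.* Use the kernel $(p_j,p_j)$ in every segment, so that $g$ is constant. Let $S$ consist of the segments with $p_j=0$, which have zero cost.

Following Marton [23], couple $\mathbf e$ and $\mathbf z$ one position at a time, so that they differ at position $i$ with conditional probability $|x_i-p_j|$. Pinsker's inequality and (3) give $\mathbb E|\mathbf e\oplus\mathbf z|\le\sqrt{n\Delta}$. The members of $\mathcal A$ have distinct syndromes, so $\sigma(\mathbf z)$ and $\mathbf e\oplus\mathbf z$ determine $\mathbf z$. Hence

$$
g\le H(\mathbf e\oplus\mathbf z)\le n\,h(\sqrt\delta)\le\varepsilon n .
$$

With $\lambda=1$ in (11), the right side of (10) is at most $\varphi^\star n+\Delta+\varepsilon n$, as required.

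*Case 2: $\Delta>\delta n$.* Let $b_j$ be given by Lemma 5 at density $p_j$. Choose a set $S$ that maximizes

$$
\Delta(S)-m\sum_{j\in S}b_j ,
$$

and among the maximizers choose a largest one. Since $\Delta(\cdot)$ is nondecreasing, $S$ contains every segment with $b_j=0$.

Give the segments of $S$ the kernels of Lemma 5(1). Place these segments first, in order of nonincreasing $\eta_j$. Removing a final run of segments from $S$ cannot increase the objective. Hence every suffix sum of $\Delta_j-mb_j$ within $S$ is nonnegative. The weights $1-\zeta-\eta_j$ are nonnegative and nondecreasing, so summation by parts gives

$$
\sum_{j\in S}(1-\zeta-\eta_j)(\Delta_j-mb_j)\ge0 .
$$

Together with Lemma 5(1), this yields

$$
\sum_{j\in S}(mc_j+\eta_j\Delta_j)\le(1-\zeta)\Delta(S). \tag{15}
$$

Order the remaining segments by nonincreasing $\lambda_j$. Let $U$ be their longest initial run with $m\sum_{j\in U}b_j\le\Delta-\Delta(S)$. Give the segments of $U$ the kernels of Lemma 5(2). Give every later segment the kernel $(p_j,p_j)$, whose price is zero. Flat kernels have zero contraction, so (15) extends to

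$$
\sum_j(mc_j+\eta_j\Delta_j)\le(1-\zeta)\Delta .
$$

If $g\ge\varepsilon n$ held on $\mathcal A$, Lemma 2 would give $\log N\ge\log|\mathcal A|+3\gamma n-o(n)$, contradicting (14). Hence $g<\varepsilon n$ on $\mathcal A$.

It remains to bound the losses $\lambda_j\Delta_j$. Let $b_j'=b_j$ on $U$ and on the next segment, if there is one, and let $b_j'=0$ afterwards. Outside $S$, every prefix sum of $\Delta_j-mb_j'$ is nonpositive. For prefixes on which $b'=b$, this follows from the choice of $S$. For longer prefixes, it follows from the maximality of $U$. Summation by parts gives

$$
\sum_{j\notin S}\lambda_j\Delta_j\le m\sum_{j\in U}\lambda_jb_j+m .
$$

By (11), the right side of (10) is therefore at most

$$
m\sum_{j\in S}f_j+m\sum_{j\in U}\big[\Phi(p_j,\tau_j)+\lambda_jb_j\big]+m\sum_{j\notin S\cup U}\varphi(p_j)+m+\varepsilon n .
$$

Every summand in the three sums is at most $\varphi^\star$, which completes the proof. ∎

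## V. Error Performance and Decoding Complexity

### A. Achievability for Every Code

**Theorem 1.** *For every $\varepsilon>0$ there are $J$, $\kappa>0$ and $n_0$ with the following property. For $n\ge n_0$, draw a list of $\lceil2^{(\varphi^\star+\varepsilon)n}\rceil$ independent random trials. With probability at least $1-2^{-n^2}$, the decoder that uses this list has conditional error probability*

$$
\mathrm P_{\mathrm e}(\boldsymbol\alpha)\le(1+2^{-\kappa n})\,\mathrm P_{\mathrm{ML}}(\boldsymbol\alpha) \tag{16}
$$

*simultaneously for every binary linear code of length $n$ and every reliability vector $\boldsymbol\alpha$. In particular, the same inequality holds for the block error probabilities on every BMS channel.*

*Proof:* We prove the statement with $4\varepsilon$ in place of $\varepsilon$. Take $\gamma$ from Proposition 1, and choose $J\ge4$ such that

$$
h(2/J)+3/J<\varepsilon,\qquad h(2/J)<\gamma/2 .
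$$

Call a pattern *visible* for a code if a random trial hits it with probability at least $2^{-(\varphi^\star+3\varepsilon)n}$. The list misses a given visible pattern with probability at most $\exp(-2^{\varepsilon n})$. There are at most $2^{n^2+n}$ pairs of a code and a pattern. Thus, with the stated probability, the list hits every visible pattern of every code.

Fix a code and $\boldsymbol\alpha$. It remains to show that the invisible leaders have total probability at most $2^{-\kappa n}\mathrm P_{\mathrm{ML}}(\boldsymbol\alpha)$.

*Step 1: cells.* The *head* of a pattern is the shortest initial run of segments that contains at least $m$ ones, or all the segments if there is no such run. The remaining segments form the *tail*. The head contains fewer than $2m$ ones.

Group the patterns into *cells* according to the head, the entries in the head, and the weight of each tail segment. There are at most $J(m+1)^J2^{nh(2/J)}$ cells.

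Consider a cell with a nonempty tail, and a member $\mathbf e$ with $\mu(\mathbf e)>0$. Let $\mathbf e'$ vanish on the head and have the same weight as $\mathbf e$ in each tail segment. We claim that

$$
\mu(\mathbf e')\ge\mu(\mathbf e). \tag{17}
$$

Let $a$ be the first reliability in the tail. The head contributes at least $ma$ to $d^{(\mathrm W)}(\mathbf e)$, so $a$ is finite. In one tail segment, the contributions of $\mathbf e'$ and $\mathbf e$ differ by at most $m$ times the range of the reliabilities in that segment. These ranges sum to at most $a$, because the positions are ordered. This proves (17).

*Step 2: invisible leaders force collisions.* Let $\mathcal A$ be the set of invisible leaders of positive probability in one cell, and suppose that it is nonempty. Their tails have distinct syndromes with respect to the subcode supported on the tail. Complement each tail segment whose weight exceeds $m/2$. This translation preserves equality of syndromes, so we are in the setting of Proposition 1.

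Suppose that $N\le2^{\gamma n}|\mathcal A|$, and take $\mathbf e$ and $\mathbf t$ satisfying (13). If the tail is empty, (13) holds trivially. We bound the probability that a random trial hits $\mathbf e$, using four observations.

- With probability $2^{-J}$, the polarity bits equal one exactly on the complemented segments.
- In each tail segment, the law of the mask is pointwise at least $1/(m+1)$ times the product law with parameter $t_j$. This holds because $t^u(1-t)^{m-u}\le1/\binom mu$.
- On the head, the mask equals the support of $\mathbf e$ with probability at least $2^{-nh(2/J)}$, multiplied by $1/(m+1)$ for each head segment.
- Including this support increases $k(T)$ by less than $2m$.

The trial therefore hits $\mathbf e$ with probability at least

$$
(2m+2)^{-J}\,2^{-nh(2/J)-2m}\,2^{-(\varphi^\star+2\varepsilon)n-m}\ge2^{-(\varphi^\star+3\varepsilon)n}
$$

for large $n$. This contradicts invisibility. Hence the tail is nonempty and $N>2^{\gamma n}|\mathcal A|$.

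*Step 3: charging to ML errors.* Undo the complementation, and extend the $N$ colliding tails by zeros on the head. Each coset has only one leader, so at least $N/2$ of these patterns are non-leaders. By (17), each of them is at least as probable as every member of $\mathcal A$. Hence

$$
\mu(\mathcal A)\le\frac{2|\mathcal A|}{N}\,\mathrm P_{\mathrm{ML}}(\boldsymbol\alpha)\le2^{1-\gamma n}\,\mathrm P_{\mathrm{ML}}(\boldsymbol\alpha).
$$

Summing over the cells proves (16) with $\kappa=\gamma/2$ for large $n$. ∎

**Corollary 1.** *With equal positive reliabilities, any list that satisfies Theorem 1 corrects all error patterns of weight less than half the minimum distance, in every binary linear code of length $n$.*

*Proof:* Let the minimum distance be $d$, and consider a binary symmetric channel with crossover probability $p\to0$. The decisions do not depend on $p$, and $\mathrm P_{\mathrm{ML}}=O(p^{\lceil d/2\rceil})$. A failure on a pattern of weight less than $d/2$ would contradict (16). ∎

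### B. Limits of Stopping and Discarding Rules

A *preset-list decoder* has a sequence of bases, each with a TEP and a threshold. The sequence may depend on the code, the channel and $\boldsymbol\alpha$, but not on the hard decisions. The decoder visits the entries in order. It re-encodes an entry exactly when the smallest WHD found so far, initially infinite, is at least the threshold of that entry. It may stop according to any rule, and it outputs one of its candidates.

This class includes OSD with the stopping and discarding rules of [5], and it includes the decoder of Theorem 1. The following converse adapts the usual covering count [12].

**Theorem 2.** *Fix $0<p<1/2$, and consider binary linear codes of rate tending to $1-h(p)$ on the binary symmetric channel with crossover probability $p$. A preset-list decoder whose success probability is bounded away from zero makes at least $2^{(\varphi(p)-o(1))n}$ re-encodings on average.*

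*Proof:* Let the success probability be at least $\theta>0$, and let $N_a$ be the average number of re-encodings. By Markov's inequality, with probability at least $\theta/2$ the transmitted codeword appears within the first $2N_a/\theta$ re-encodings.

Suppose that an entry is re-encoded when the current minimum WHD is $u$. Then all earlier entries with threshold at most $u$ were also re-encoded. On this channel, $u$ takes at most $n+2$ values. Hence the first $2N_a/\theta$ re-encodings always come from a fixed set of at most $2(n+2)N_a/\theta$ entries.

With probability $1-o(1)$, the error weight is within $n^{2/3}$ of $pn$. Each such pattern has probability $2^{-nh(p)+o(n)}$. One entry fixes the pattern on $k$ positions. Since $n-k=nh(p)+o(n)$ and $p<h(p)/2$, the entry hits at most $2^{nh(p)h(p/h(p))+o(n)}$ such patterns. Therefore

$$
\theta/2-o(1)\le\frac{2(n+2)N_a}{\theta}\,2^{-n\varphi(p)+o(n)},
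$$

which proves the theorem. ∎

Now take $p$ with $\varphi(p)=\varphi^\star$, and take capacity-achieving linear codes for this channel. Their ML error probability tends to zero, so Theorem 2 applies to every near-ML preset-list decoder for them. Together with Theorem 1, this shows that **the worst-case exponent of near-ML preset-list decoding, over all binary linear codes and BMS channels, is exactly $\varphi^\star$.**

## VI. Implementation and Comparisons

### A. Overall Complexity

Each trial consists of one Gaussian elimination, one re-encoding and one WHD evaluation, which take $O(n^3)$ operations in total. Trials can be drawn as they are needed, and only the best candidate is stored. The running time is thus $2^{(\varphi^\star+\varepsilon)n}\,\mathrm{poly}(n)$, and the memory is polynomial. The kernels and deficiencies occur only in the analysis, so the decoder needs no knowledge of the weight spectrum or the noise level.

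### B. Comparison with Earlier Bounds

Table I lists the near-ML soft-decision bounds known to us.

**Table I. Complexity exponents for near-ML soft-decision decoding**

| Method | Codes covered | Exponent at rate $R$ | Maximum over $R$ |
|---|---|---|---|
| Trellis decoding [2] (exact ML) | all linear | $\min(R,1-R)$ | $0.5$ |
| Sort-and-match [9] or exhaustive search | all linear | $\min(R,(1-R)/2)$ | $0.3333$ |
| Partition technique [8] | cyclic, most linear | $R(1-R)$ | $0.25$ |
| Punctured codes [10] | most linear | $R(1-R)/(1+R)$ | $0.1716$ |
| Theorem 1 | all linear | at most $\varphi^\star$ | $0.1207$ |

Theorem 1 improves the listed bound for all codes when $0.121<R<0.758$. It improves the listed bound for most codes when $0.171<R<0.708$.

**Remark 1.** The result is asymptotic, and the proof gives no useful value of $n_0$ for short codes. The exponent is shown to be sharp for the maximum over rates, not at each rate. Theorem 2 concerns preset-list decoders only. In particular, it does not apply to the list-matching algorithms of [13], [14], which are faster for random codes with hard decisions.

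## VII. Conclusion

We showed that re-encoding with randomized bases attains ML performance, up to a factor $1+2^{-\kappa n}$, with $2^{(\varphi^\star+\varepsilon)n}$ trials. This holds for every sufficiently long binary linear code and every BMS channel, and the exponent is optimal for preset-list decoders. The proof needs no assumptions on the weight spectrum or on the independence of candidates. It shows instead that the correctable patterns missed by the decoder always force exponentially more ML errors that are at least as probable. The exact exponent at each fixed rate remains open.

## Appendix A: Proof of Lemma 4

For $\tau=1$ we have $\Gamma_\tau=0$, so assume $\tau<1$. In this appendix, all information quantities are measured in nats. Put $\rho(u)=u/(1-u)$ for $u<1/2$, and $\rho(u)=0$ otherwise. Then

$$
\Gamma_\tau''(x)=\frac{(1-\tau)\,\rho(x/\tau)}{x(1-x)},\qquad\frac{\partial^2}{\partial x^2}D(x\|p)=\frac1{x(1-x)} .
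$$

Since $\rho\le1$, inequality (11) holds with $\lambda=1$.

For $\lambda=K(1-\tau)$, write $x=\tau y$. By Taylor's formula, (11) is equivalent to

$$
\int_{p/\tau}^{y}(y-u)\,\frac{K-\rho(u)}{u(1-\tau u)}\,du\ge0 . \tag{18}
$$

This is clear for $y\le y_0$, because $\rho\le K$ on $[0,y_0]$. To treat $y>y_0$, define

$$
G(v)=\int_{y_0}^{v}(v-u)\,\frac{K-\rho(u)}{u(1-u)}\,du,\qquad y_0\le v\le1 .
$$

We first show that $G\ge0$. For $v\ge1/2$, we have $G(v)=K\,D(v\|y_0)-L(v)$, where

$$
L(v)=\ln(2-2y_0)-(1-v)\,\frac{1-2y_0}{1-y_0}.
$$

Since $L$ is affine,

$$
\max_{0\le v\le1}\big[L(v)/K-D(v\|y_0)\big]=\ln\big(y_0e^{L(1)/K}+(1-y_0)e^{L(0)/K}\big)=\ln\Lambda(y_0,K)\le0 .
$$

Thus $G\ge0$ on $[1/2,1]$. On $[y_0,1/2]$, the function $G$ starts with zero value and zero slope, is convex and then possibly concave, and ends at a nonnegative value. It is therefore nonnegative there too.

Now let $y>y_0$ and $y_1=\min(y,1)$. The parts of (18) with $u<y_0$ or $u>1$ are nonnegative. The remaining part equals $\int_{y_0}^{y_1}G''M\,du$, where

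$$
M(u)=\frac{(y-u)(1-u)}{1-\tau u},\qquad M''(u)=\frac{2(1-\tau)(1-\tau y)}{(1-\tau u)^3}\ge0 .
$$

We have $M(y_1)=0$ and $M'(y_1)\le0$, and $G'$ has at most a logarithmic singularity at $1$. Two integrations by parts give

$$
\int_{y_0}^{y_1}G''M\,du=-G(y_1)M'(y_1)+\int_{y_0}^{y_1}GM''\,du\ge0 . \qquad ∎
$$

## Appendix B: Proof of Lemma 5

For $r\ge0$, let $\mathsf Q_r$ be the kernel with $q_1=1/3$ and $q_0=(2/3+r)p/(1-p)$. For $s>0$, let $\mathsf F_s$ be the flat kernel with $q=(1+s)p$. Then

$$
\mathsf Q_r:\ \ \frac\xi p=r,\quad\frac\omega p=\frac19+\Big(\frac23+r\Big)^2\frac p{1-p};\qquad\qquad
\mathsf F_s:\ \ \frac\xi p=s,\quad\frac\omega p=(1+s)^2p . \tag{19}
$$

Wherever $\mathsf Q_r$ is used below, $q_0\le1/3$. Two properties reduce the lemma to finitely many evaluations.

*Monotonicity.* For fixed $r$ or $s$, the ratio $\omega/p$ increases with $p$. Since $u\,h(a/u)$ is nondecreasing in $u\ge a$, the ratio $c/p$ is nonincreasing in $p$. For $\mathsf Q_r$, the contraction $\eta$ is nonincreasing in $p$ and is at most $1/3$.

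*Convexity.* The function $t\,h(p/t)$ is jointly concave and is nondecreasing in $t$. Both $p+(1-p)h(q_0)$ and $h((1+s)p)$ are concave in $p$. Write $f_r(p)$ for the cost of $\mathsf Q_r$. It follows that $f_r(p)-h(p)$ and $\Phi(p,h((1+s)p))-h(p)$ are convex in $p$.

### 1) Densities outside $[0.065,0.22]$

We take $b=0$ and kernels with $\xi=0$, so only the cost needs to be checked.

On $[0,0.065]$ and $[0.22,0.3]$, use $\mathsf Q_0$. For any fixed $p'$, the function $f_0(p)+D(p\|p')$ is a convex majorant of $f_0$. With $p'=0.065$, its values at $0$ and $0.065$ are below $0.0970$ and $0.1200$. With $p'=0.22$, its values at $0.22$ and $0.3$ are below $0.1166$ and $0.1019$. Hence $f_0<\varphi^\star$ on both intervals.

On $[0.3,1/2]$, use the kernel $(p,p)$, and put $t=p+(1-p)h(p)\ge2p$. Then

$$
\Phi(p,t)=\int_t^1\log\frac u{u-p}\,du\le1-t ,
$$

so $f\le1-h(p)<0.1188$.

### 2) Densities in $[0.065,0.22]$

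On each interval $[p_L,p_R]$ of Table II, use the kernels $\mathsf Q_r$ and $\mathsf F_s$, and set

$$
b=\beta p,\qquad\lambda=K(1-h(p)),\qquad F(p)=\Phi\big(p,h((1+s)p)\big)+\lambda b .
$$

The parameters $r,s,\beta,K,y_0$ are exact. All other entries of Tables II and III are upper bounds obtained by substitution into (1), (4), (8), (12) and (19).

**Table II. Parameters, with prices evaluated at $p=p_L$**

| $[p_L,p_R]$ | $r$ | $s$ | $\beta$ | $K$ | $y_0$ | $\Lambda(y_0,K)$ | $\frac{c}{p(1-\eta)}$ for $\mathsf Q_r$ | $\frac cp$ for $\mathsf F_s$ |
|---|---|---|---|---|---|---|---|---|
| [.065, .08] | .11 | .07 | .45 | .45 | .2 | .9978 | .449 | .349 |
| [.08, .09] | .125 | .095 | .50 | .46 | .207 | .9978 | .491 | .459 |
| [.09, .10] | .13 | .108 | .50 | .47 | .214 | .9978 | .493 | .494 |
| [.10, .11] | .14 | .12 | .52 | .476 | .2201 | .9994 | .517 | .518 |
| [.11, .125] | .14 | .13 | .53 | .49 | .23 | .9995 | .494 | .529 |
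| [.125, .15] | .14 | .14 | .52 | .52 | .25 | .9991 | .463 | .519 |
| [.15, .18] | .14 | .14 | .45 | .58 | .29 | .9996 | .418 | .446 |
| [.18, .22] | .14 | .14 | .45 | .58 | .29 | .9996 | .373 | .386 |

In every row, (19) gives $\omega>\xi$ at $p_L$ for both kernels, and the last two entries are strictly below $\beta$. By monotonicity, one sufficiently small $\zeta>0$ gives regularity and both price inequalities on all eight intervals.

The ratio $p/h(p)$ is increasing, and every row satisfies $p_R/h(p_R)\le y_0$, $y_0/(1-y_0)\le K$ and $\Lambda\le1$. Lemma 4 therefore gives (11), with the stated $\lambda$, for every $\tau\in[h(p),1]$.

It remains to show that $f_r$ and $F$ are at most $\varphi^\star$. Each is the sum of a convex function and

$$
\psi(p)=h(p)+a\,p\,(1-h(p)),
$$

where $a=0$ for $f_r$ and $a=K\beta\le0.3$ for $F$. For $p\le0.22$ we have $p\,h'(p)\le0.41$, and hence

$$
-p\,\psi''(p)=\frac{1-ap}{1-p}\,\log e+2a\,p\,h'(p)\le2\qquad(0\le a\le0.3).
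$$

Thus each function exceeds its chord on $[p_L,p_R]$ by at most $(p_R-p_L)^2/(4p_L)$.

**Table III. Endpoint values and interpolation error**

| $[p_L,p_R]$ | $f_r(p_L)$ | $f_r(p_R)$ | $F(p_L)$ | $F(p_R)$ | $\frac{(p_R-p_L)^2}{4p_L}$ |
|---|---|---|---|---|---|
| [.065, .08] | .1105 | .1174 | .1092 | .1164 | .00087 |
| [.08, .09] | .1160 | .1189 | .1157 | .1188 | .00032 |
| [.09, .10] | .1183 | .1201 | .1179 | .1198 | .00028 |
| [.10, .11] | .1190 | .1196 | .1193 | .1203 | .00025 |
| [.11, .125] | .1196 | .1191 | .1199 | .1197 | .00052 |
| [.125, .15] | .1191 | .1149 | .1192 | .1154 | .00125 |
| [.15, .18] | .1149 | .1056 | .1149 | .1060 | .00150 |
| [.18, .22] | .1056 | .0887 | .1060 | .0894 | .00223 |

In each row, the largest endpoint value plus the last entry is below $0.1206<\varphi^\star$. This completes the proof. ∎
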